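\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A tight utilization bound for high-occupancy-toll lanes with a short access distance in an overloaded bathtub corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-occupancy-toll (HOT) lanes are priced with two objectives: no congestion and full utilization. For a corridor described by Vickrey's bathtub model, Mart\'inez and Jin proposed a distance-based toll whose equilibrium meets both. They neglected the distance that vehicles drive in the general-purpose (GP) lanes to reach the HOT lanes, and left its effect open. In this paper, we determine that effect in the setting of their stability analysis: lanes are chosen at entry, the corridor is permanently overloaded, and the flow is constant at high densities. The access distance $\eps$ is any positive number below an explicit threshold.
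First, suppose that future demand is only known to lie in a range of positive width. We prove that every distance-based scheme that guarantees a fixed bound on the HOT density uses at most an explicit fraction $U<1$ of the HOT capacity in the long run when demand stays at the top of the range. Forecasts over a fixed horizon do not help. The bound is tight: if the lane choice model is known and the initial state is suitable, a feedback rule with one state variable avoids congestion and attains at least $U$ for every demand in the range.
Second, we study the integral controllers of Mart\'inez and Jin under constant demand, with a capacity drop and with toll-exempt demand below the congested discharge rate. For all positive gains, an arbitrarily small disturbance of the optimal state at a sufficiently late time starts an infinite sequence of HOT lane breakdowns of unbounded size. Between them, the share of paying drivers tends to zero.
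\end{abstract}

\section{Introduction}

High-occupancy-toll (HOT) lanes sell to single-occupancy vehicles (SOVs) the capacity that high-occupancy vehicles (HOVs) leave unused. If the toll is too low, the lanes congest and the drivers who paid receive nothing in return. If it is too high, road space is wasted next to congested general-purpose (GP) lanes. Dynamic pricing is meant to avoid both outcomes.

Most analytical work on this problem concerns a single bottleneck. Yin and Lou \cite{YinLou} introduced feedback and self-learning tolls, and Gardner et al.\ \cite{Gardner} computed tolls from a known distribution of the value of time (VOT). Jin et al.\ \cite{JinWangLou} designed integral controllers (I-controllers) for the point queue model that need no lane choice model. For corridors, Dorogush and Kurzhanskiy \cite{Dorogush} gave conditions under which the toll lane of a cell transmission model can be kept in free flow. Mart\'inez and Jin \cite{MJ} described each lane group by Vickrey's bathtub model \cite{Vickrey} and priced the HOT lanes per unit distance with a linear combination of I-controllers. They found that critical density on the HOT lanes is an equilibrium of the closed loop, and gave a linear stability analysis of it. They also expected the controller to remain suitable for other plant dynamics.

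We keep the following assumptions of \cite{MJ}.
\begin{itemize}
\item[A1.] The total demand exceeds the capacity of the corridor, while the HOV demand alone does not fill the HOT lanes.
\item[A2.] The operator wants to maximize the distance traveled in the HOT lanes without congesting them.
\item[A3.] Trip distances are exponentially distributed. Each driver decides once, on entering the corridor, whether to use the HOT lanes, and the toll per unit distance does not depend on the trip distance.
\end{itemize}

In \cite{JinWangLou,Dorogush,MJ}, a vehicle that chooses the HOT lanes goes directly into them. On a freeway without direct ramps, it first has to weave across the GP lanes. Mart\'inez and Jin point this out in their Section 2.1, assume that the effect is negligible, and leave it for future research. We replace that simplification by the following assumption.
\begin{itemize}
\item[A4.] A vehicle bound for the HOT lanes first drives an \emph{access distance} $\eps>0$ in the GP lanes, at their speed, and counts toward their density until it merges.
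\end{itemize}

Two lines of research are related to A4. The first studies how cross-weaving affects capacity and the spacing of access points \cite{Williams,Liu}. We assume no capacity loss from weaving, so the loss found here has a different cause. The second concerns control with input delays, including predictor feedback \cite{Artstein,BLK} and the gating of urban regions \cite{KE}. The closest idea is that of Mascolo \cite{Mascolo}, who showed that a communication link with bounded delay can be kept both fully used and free of overflow if its buffer is large enough. The delay created by A4 differs in two ways. It grows with the GP queue, and it depends on demand that arrives \emph{after} the drivers have made their choice. If that demand is low, the GP lanes move faster than they otherwise would, and committed vehicles reach the HOT lanes at a higher rate. The operator must leave room for this event even if it never occurs.

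This paper shows how much room is needed. Our results hold for every $\eps>0$ below the threshold in Eq.~\eqref{eq:short}, with the fundamental diagram used for the stability analysis in \cite{MJ}.
First, let the total demand be known only to lie in $[f_-,f_+]$, with $f_-<f_+$. Then no scheme that guarantees a bound on the HOT density can guarantee a long-run utilization above a constant
\[
U=1-\frac{\eps\,(f_+-f_-)}{\kappa}+O(\eps^2)<1,
\]
where $\kappa$ is the vehicle-distance served per unit time by the congested GP lanes (Theorem~\ref{thm:upper}). The exact value of $U$ is given by Eq.~\eqref{eq:U}.
Second, an operator who knows the lane choice model can guarantee $U$ from suitable initial states (Theorem~\ref{thm:lower}).
Third, the stability result of \cite{MJ} does not survive an arbitrarily short access distance. This holds for constant demand and all positive gains, provided that there is a capacity drop and that the HOVs alone cannot keep the HOT lanes congested (Theorem~\ref{thm:cycle}).
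We are not aware of earlier bounds of this kind for HOT lane pricing.

The main variables are listed in Table~\ref{tab:var}. Section~\ref{sec:model} adds the access distance to the bathtub model. Section~\ref{sec:operation} proves the bound and its tightness, and Section~\ref{sec:stability} studies the I-controllers. Section~\ref{sec:num} evaluates the bound, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

\begin{table}[ht]
\caption{List of variables.}\label{tab:var}
\centering\small
\begin{tabular}{ll}\hline
Variables & Definitions\\\hline
$\delta_i,\rho_i,v_i,g_i$ & Active trips, density, speed and completion rate ($i=1$: HOT, $i=2$: GP).\\
$\tilde e_1,\tilde e_2,f$ & Trip initiation rates of HOVs, of SOVs, and in total.\\
$p$, $e_1$ & Share of SOVs choosing to pay, and initiation rate of HOT-bound trips.\\
$h$, $m$ & Merges into the HOT lanes per unit time and per unit of $z$.\\
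$z$, $n(z)$ & Cumulative distance of the GP traffic, and $\delta_2$ as a function of it.\\
$D$, $\eps$ & Mean trip distance and access distance.\\
$\mu$ & Largest completion rate of the HOT lanes.\\
$\kappa$ & Value of $\delta_2v_2$ at high GP densities.\\
$\lambda$, $\xi$ & Excess density and residual service rate of the HOT lanes.\\\hline
\end{tabular}
\end{table}

\section{Vickrey's bathtub model with an access distance}\label{sec:model}

In this section, the share $p(t)\in[0,1]$ of paying SOVs is taken as given.

\subsection{Trip flow dynamics}

Lane group $i$ has total lane length $L_i$ and holds $\delta_i$ vehicles. Its density is $\rho_i=\delta_i/L_i$ and its speed is $v_i=V(\rho_i)=Q(\rho_i)/\rho_i$. Here $Q$ is the approximate triangular fundamental diagram of \cite{MJ},
\[
Q(\rho)=\min\{u_f\rho,\ \max\{w(\rho_j-\rho),\,c\}\},\qquad 0<c\le C_0,
\]
with critical density $\rho_c=w\rho_j/(u_f+w)$ and capacity $C_0=u_f\rho_c$. The flow equals $c$ for $\rho\ge\rho_p:=\rho_j-c/w$, and we call this range the \emph{plateau}. Trip distances are exponential with mean $D$, so trips are completed at the rates $g_i=\delta_iv_i/D$. We write
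\[
\mu=L_1C_0/D,\qquad \kappa=cL_2 ,
\]
and note that $g_1\le\mu$.

All trips start in the GP lanes, at the rate $f=\tilde e_1+\tilde e_2$. Those bound for the HOT lanes start at the rate $e_1=\tilde e_1+p\tilde e_2$. If $h(t)$ is the rate at which vehicles merge into the HOT lanes, then
\begin{equation}\label{eq:ode}
\dot\delta_1=h-g_1,\qquad \dot\delta_2=f-h-g_2 .
\end{equation}
To express $h$, we use the cumulative distance $z(t)=\int_0^tv_2$, a standard coordinate for bathtub models \cite{JinGBM}. A vehicle that enters at time $t$ merges when the cumulative distance reaches $z(t)+\eps$, unless its trip ends first. Hence
\begin{equation}\label{eq:merge}
h(t)=m(z(t))\,v_2(t),\qquad m(z(t)+\eps)=e^{-\eps/D}\,\frac{e_1(t)}{v_2(t)} .
\end{equation}
The values of $m$ on $[0,\eps)$ describe the vehicles that are weaving at $t=0$. They are bounded and nonnegative, with $\int_0^\eps e^{x/D}m(x)\,dx\le\delta_2(0)$. The system is solved in steps of length $\eps$ in $z$, and we call a solution a \emph{run}. For $\eps=0$ we have $h=e_1$, which is the model of \cite{MJ}.

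The access distance does not change the form of the lane choice. A driver with trip distance $x>\eps$ pays $u(x-\eps)$ and expects to save the time $\omega(x-\eps)$, where $u$ is the toll per unit distance and $\omega=1/v_2-1/v_1$. The factor $x-\eps$ cancels. Shorter trips stay in the GP lanes whichever way they are counted. The remaining distances in both lane groups are therefore still exponential with mean $D$.

The key consequence of Eq.~\eqref{eq:merge} is the following \emph{commitment property}: two runs that agree up to time $t$ have the same $m$ on $[0,z(t)+\eps)$.

\subsection{Demand}

The HOV demand satisfies $\tilde e_1(t)<\mu$. A measurable demand is \emph{admissible} if $f(t)\in[f_-,f_+]$ for all $t$. In accordance with A1, we assume $\alpha:=f_--(L_1+L_2)C_0/D>0$. Then every run satisfies
\begin{equation}\label{eq:growth}
\alpha\le\dot\delta_1+\dot\delta_2\le f_+ .
\end{equation}
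In particular, $1/v_2$ grows at most linearly, so $z(t)\to\infty$. Throughout the paper, the access distance is short in the sense that
\begin{equation}\label{eq:short}
\mu\,e^{\eps f_-/\kappa}<f_- .
\end{equation}
Since $f_->\mu$, this holds for all sufficiently small $\eps$.

\subsection{Dynamics on the plateau}

Let $n(z)$ denote $\delta_2$ as a function of $z$, and let a prime denote $d/dz$. While the GP lanes are on the plateau, $v_2=\kappa/\delta_2$, and their dynamics are linear:
\begin{equation}\label{eq:n}
n'=rn-m,\qquad r=\frac f\kappa-\frac1D,\qquad dt=\frac n\kappa\,dz,\qquad h=\frac{\kappa m}{n}.
\end{equation}
We set
\[
r_\pm=\frac{f_\pm}{\kappa}-\frac1D,\qquad \Delta=r_+-r_-=\frac{f_+-f_-}{\kappa},\qquad k=\frac\mu\kappa .
\]
From $\alpha>0$ we have $r_->k$. The inequality $h\le\mu$ is equivalent to $m\le kn$.

\section{Operation of HOT lanes}\label{sec:operation}

Let $G_1(T)=\int_0^Tg_1\,dt$. The distance traveled in the HOT lanes during $[0,T]$ is $DG_1(T)$, so their \emph{utilization} is $G_1(T)/(\mu T)\le1$. As in \cite{MJ}, the excess density is $\lambda=\rho_1-\rho_c$, and the residual service rate is the outflow of the HOT lanes minus their inflow, $\xi=g_1-h=-L_1\dot\lambda$. Both objectives in A2 are met in the \emph{optimal state} $\lambda=\xi=0$.

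We first show that a \emph{decrease} in demand congests HOT lanes that are in this state. This fact does not depend on the plateau, and it also holds for the triangular diagram ($c=0$).

\begin{proposition}\label{prop:local}
Suppose that a run has $\lambda=0$, $f>f_-$ and $0<v_2<u_f$ on an interval $[t_0,t_1]$ with $t_1>t_0$. If the demand after $t_0$ is replaced by $f_-$, then $\rho_1>\rho_c$ immediately after $t_0$, whatever tolls are charged after $t_0$.
\end{proposition}

\begin{proof}
Mark the new run by $\flat$, and compare the two runs at equal values of $z$ slightly above $z(t_0)$. They have the same $m$, and $m=\mu/v_2$ because $h=\mu$ in the original run. Both satisfy $n'=f/V(n/L_2)-n/D-m$, each with its own demand. The right-hand side is locally Lipschitz in $n$ and strictly increasing in $f$, so $n^\flat<n$. Since $V$ is strictly decreasing in congestion, $v_2^\flat>v_2$. Therefore $d\delta_1^\flat/dz\ge\mu/v_2-\mu/v_2^\flat>0$.
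\end{proof}

\subsection{The largest utilization that can be guaranteed}

Fix a tolerated density $\bar\rho\ge\rho_c$ and a forecast horizon $\tau\ge0$.

\begin{definition}
A \emph{scheme} assigns a measurable paying share $p(\cdot)$ to every admissible demand, in such a way that $p$ on $[0,t]$ depends only on the demand on $[0,t+\tau]$. It is \emph{safe} if $\rho_1(t)\le\bar\rho$ for all $t\ge0$ and all admissible demands.
\end{definition}

This definition is generous to the operator, who knows the initial state and all parameters, and who sets $p$ directly. It covers every distance-based toll under each lane choice model in \cite{MJ}. The first objective in A2 is the case $\bar\rho=\rho_c$.

In the rest of this section, we assume that the GP lanes are already congested at $t=0$, with
\begin{equation}\label{eq:init}
\delta_2(0)>L_2\rho_p+L_1\bar\rho .
\end{equation}
The letter $B$ denotes positive constants that depend only on the parameters, including $\bar\rho$ and $\tau$, and on the initial state. Its value may change from line to line.

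Define $U$ by
\begin{equation}\label{eq:U}
U=1-\Delta\int_0^\eps e^{(kU-\Delta)x}\,dx .
\end{equation}
The right-hand side is nonincreasing in $U$ and equals $e^{-\Delta\eps}$ at $U=0$. Hence there is a unique solution, and
\[
0<U\le e^{-\Delta\eps},\qquad U=1-\Delta\eps+O(\eps^2)\quad(\eps\to0).
\]
In particular, $U<1$ exactly when $f_-<f_+$.

\begin{theorem}\label{thm:upper}
Assume Eqs.~\eqref{eq:short} and \eqref{eq:init}. Under the constant demand $f\equiv f_+$, every safe scheme satisfies
\[
G_1(T)\le U\mu T+B(1+\sqrt T)\qquad\text{for all }T\ge0 .
\]
\end{theorem}

The matching scheme has one state variable $N$ and uses no forecast. It sets $p$ so that
\begin{subequations}\label{eq:rule}
\begin{align}
e_1(t)&=\mu\,e^{\eps f_-/\kappa}\,\frac{N(t)}{\delta_2(t)},\\
\dot N(t)&=f(t)-f_-+\Big(f_--\mu-\frac\kappa D\Big)\frac{N(t)}{\delta_2(t)},\qquad
N(0)=\delta_2(0)-\int_0^\eps e^{-r_-x}m(x)\,dx .
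\end{align}
\end{subequations}

\begin{theorem}\label{thm:lower}
Assume Eqs.~\eqref{eq:short} and \eqref{eq:init}. Suppose that $\rho_1(0)\le\rho_c$ and that $m(z)\le k\delta_2(0)e^{(r_--k)z}$ on $[0,\eps)$. Then, for every admissible demand, Eq.~\eqref{eq:rule} gives $0<p(t)<1$ and $\rho_1(t)\le\rho_c$ at all times, and
\[
G_1(T)\ge U\mu T-B\qquad\text{for all }T\ge0 .
\]
\end{theorem}

The condition on $m$ ensures that the vehicles that are already weaving at $t=0$ cannot overload the HOT lanes.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, for every fixed $\tau$,
\[
\max_{\text{safe schemes}}\ \inf_{\text{admissible demands}}\ \liminf_{T\to\infty}\frac{G_1(T)}{\mu T}=U .
\]
\end{corollary}

\subsection{A balance identity}

Both theorems follow from one identity, which holds for every run whose GP lanes stay on the plateau. For a kernel $\Phi$ on $[0,\eps]$, write $(\Phi*y)(z)=\int_0^\eps\Phi(x)y(z-x)\,dx$. Let $\gamma=r_+-kU$ and
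\[
\Phi(x)=e^{r_-x},\qquad
\Psi(x)=\int_x^\eps\Phi(x')e^{-\gamma(x'-x)}dx',\qquad R=k\Delta\Psi .
\]
Eq.~\eqref{eq:U} says that $\Delta\int_0^\eps\Phi(x)e^{-\gamma x}dx=1-U$. Since $\Psi(x)=\Phi(x)\int_0^{\eps-x}\Phi(x')e^{-\gamma x'}dx'$, we obtain
\begin{equation}\label{eq:kernel}
0\le\Delta\Psi\le\Phi,\qquad
q:=\int_0^\eps R\le k\int_0^\eps e^{xf_-/\kappa}dx=\frac{\mu}{f_-}\big(e^{\eps f_-/\kappa}-1\big)<1,
\end{equation}
where the last step uses Eq.~\eqref{eq:short}.

For $z\ge\eps$, define the \emph{low-demand prediction}
\begin{equation}\label{eq:P}
P(z)=e^{r_-\eps}n(z-\eps)-(\Phi*m)(z).
\end{equation}
It is the value that Eq.~\eqref{eq:n} gives for $n(z)$ if the demand is $f_-$ from $z-\eps$ on. This is the usual predictor for a linear system with delayed input \cite{Artstein}. Finally, let
\[
\sigma=(r_+-r)n\ge0,\qquad y=m-kUn,\qquad Y(z)=\int_0^zy .
\]
Thus $\sigma$ is the shortfall of the demand below $f_+$, and $y$ is the surplus of merges over the target rate $U\mu$, both per unit of $z$. From Eqs.~\eqref{eq:ode} and \eqref{eq:n},
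\begin{equation}\label{eq:GY}
G_1(T)=U\mu T+Y(z(T))+\delta_1(0)-\delta_1(T).
\end{equation}
Further, $|Y|\le B$ on $[0,2\eps]$, because $0<n(z)\le n(0)e^{r_+z}$ and $0\le\int_0^zm\le n(0)+r_+\int_0^zn$.

\begin{lemma}\label{lem:identity}
For $z\ge\eps$,
\begin{align}
P&=n-\Phi*\big((r-r_-)n\big)\le n,\label{eq:Pn}\\
y+R*y&=(m-kP)+k(\Phi-\Delta\Psi)*\sigma.\label{eq:identity}
\end{align}
\end{lemma}

\begin{proof}
Integrating $n'=r_-n+(r-r_-)n-m$ over $[z-\eps,z]$ by variation of constants gives Eq.~\eqref{eq:Pn}. The same equation can be written as $n'=\gamma n-\sigma-y$, so
\[
n(z-x)=e^{-\gamma x}n(z)+\int_0^xe^{-\gamma(x-x')}(\sigma+y)(z-x')\,dx' .
\]
Multiplying by $\Delta\Phi(x)$ and integrating over $[0,\eps]$ gives
$\Delta\Phi*n=(1-U)n+\Delta\Psi*(\sigma+y)$.
Since $(r-r_-)n=\Delta n-\sigma$, Eq.~\eqref{eq:Pn} becomes
\[
P=Un-\Delta\Psi*y+(\Phi-\Delta\Psi)*\sigma .
\]
Multiplying by $k$ and subtracting from $m$ gives Eq.~\eqref{eq:identity}.
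\end{proof}

The left-hand side of Eq.~\eqref{eq:identity} is the derivative of $X:=Y+R*Y$. The next lemma, proved in the Appendix, turns a one-sided bound on the increments of $X$ into a bound on $Y$.

\begin{lemma}\label{lem:inverse}
Let $Y$ be any continuous function on $[0,\infty)$ with $|Y|\le M$ on $[0,2\eps]$, and let $X=Y+R*Y$. Suppose that $E\ge0$ and that $X(z_2)-X(z_1)\le E$ whenever $\eps\le z_1\le z_2\le Z$. Then $Y\le(2M+E)/(1-q^2)$ on $[0,Z]$.
\end{lemma}

\subsection{The bound for all schemes}

The idea is that a safe scheme must satisfy $m\le kP$ up to a small cumulative error, because the demand could drop to $f_-$ at any moment.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By safety and Eqs.~\eqref{eq:growth} and \eqref{eq:init}, the run for every admissible demand stays on the plateau and satisfies
\begin{equation}\label{eq:linear}
(1+t)/B\le\delta_2(t)\le B(1+t).
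\end{equation}
Unmarked variables refer to the run with $f\equiv f_+$. For this run $\sigma=0$, so Lemma~\ref{lem:identity} gives $X'=m-kP$ and $P=n-\Delta\Phi*n$.

For $j=0,1,\dots$, let $W_j=[z(j^2),z((j+1)^2)]$. Since $v_2=\kappa/\delta_2$, the length of $W_j$ is at most $B/(j+1)$. We claim that
\begin{equation}\label{eq:window}
\int_{z_1}^{z_2}(m-kP)\,dz\le B\qquad\text{whenever }[z_1,z_2]\subset W_j\cap[\eps,\infty),
\end{equation}
with $B$ independent of $j$.

Put $\theta=z_2-z_1$, and let $s$ be the time at which $z(s)=z_2-\eps$. Let $\bar n$ be the maximum of $n$ on $[0,z_2]$. From Eq.~\eqref{eq:linear} and $n'\le r_+n$,
\[
\bar n\le B(1+s)\le B(j+1)^2 .
\]
Consider a second run, marked by $\flat$, whose demand is $f_+$ until time $s+\tau$ and $f_-$ afterwards. Only the SOV demand has to be changed. The two runs agree up to time $s$, so they have the same $m$ on $[0,z_2)$. In the second run, the demand drops at the cumulative distance $z_2-\eps+\zeta$, where $0\le\zeta\le B/(1+s)$ by Eq.~\eqref{eq:linear}.

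On $[0,z_2]$ we have $n^\flat=n$ before the drop, and $(n-n^\flat)'=r_-(n-n^\flat)+\Delta n$ after it. Hence, for $z\in[z_1,z_2]$,
\[
n^\flat(z)=n(z)-\Delta\int_0^{\max\{0,\,z-z_2+\eps-\zeta\}}\Phi(x)n(z-x)\,dx
\le P(z)+B(\theta+\zeta)\bar n .
\]
The inequality holds because the range of integration misses a part of $[0,\eps]$ of length at most $\theta+\zeta$.

The second run takes the time $\kappa^{-1}\int_{z_1}^{z_2}n^\flat$ to pass from $z_1$ to $z_2$. Its HOT lanes complete at most $\mu$ trips per unit time and never hold more than $L_1\bar\rho$ vehicles. Therefore
\[
\int_{z_1}^{z_2}m\le L_1\bar\rho+k\int_{z_1}^{z_2}n^\flat
\le L_1\bar\rho+k\int_{z_1}^{z_2}P+B\theta(\theta+\zeta)\bar n .
\]
The quantities $\theta$, $\theta^2\bar n$ and $\zeta\bar n$ are all at most $B$, which proves Eq.~\eqref{eq:window}.

The intervals $W_j$ cut any subinterval of $[\eps,z(T)]$ into at most $1+\sqrt T$ pieces. Thus Lemma~\ref{lem:inverse} applies with $Z=z(T)$ and $E=B(1+\sqrt T)$. Eq.~\eqref{eq:GY} completes the proof.
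\end{proof}

This proof uses Eq.~\eqref{eq:merge} only through the commitment property. The bound therefore also holds if access distances differ among drivers, provided that they are independent of the trip distances and are all at least $\eps$.

\subsection{A pricing scheme that attains the bound}

The rule in Eq.~\eqref{eq:rule} admits just enough vehicles to fill the HOT lanes if the demand were to drop to $f_-$ at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first let Eq.~\eqref{eq:rule} define $e_1$ without regard to the constraint $p\in[0,1]$, and check this constraint afterwards.

\emph{The rule is $m=kP$.} The assumption on $m$ gives $N(0)\ge e^{-k\eps}\delta_2(0)>0$. Consider the run for as long as it is on the plateau. There $N$ is increasing, so $m\ge0$. Put $\hat P(z(t)+\eps)=e^{r_-\eps}N(t)$. Eqs.~\eqref{eq:merge}, \eqref{eq:n} and \eqref{eq:rule} give $m=k\hat P$ for $z\ge\eps$, and
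\[
\hat P'(z)=r_-\hat P(z)-m(z)+e^{r_-\eps}\big(r(z-\eps)-r_-\big)n(z-\eps).
\]
Differentiating Eq.~\eqref{eq:P} shows that $P$ solves the same equation. Also $P(\eps)=\hat P(\eps)$, by the choice of $N(0)$. Hence $P=\hat P$, and $m=kP$ for $z\ge\eps$.

\emph{No congestion.} On $[0,\eps)$, Eq.~\eqref{eq:n} and the assumption on $m$ give $n(z)\ge\delta_2(0)e^{(r_--k)z}$, so $m\le kn$. For $z\ge\eps$, we have $m=kP\le kn$ by Eq.~\eqref{eq:Pn}. Consequently,
\begin{equation}\label{eq:increase}
n'\ge(r_--k)n>0 ,
\end{equation}
and the run never leaves the plateau. Moreover, $h\le\mu$ at all times. Since $g_1$ is a Lipschitz function of $\delta_1$ that equals $\mu$ at $\delta_1=L_1\rho_c$, comparison gives $\rho_1\le\rho_c$.

\emph{Feasibility.} From Eq.~\eqref{eq:P}, $P(z+\eps)\le e^{r_-\eps}n(z)$. Eq.~\eqref{eq:increase} holds for every admissible demand, including the one that switches to $f_-$ at $z$. Thus $P(z+\eps)\ge e^{(r_--k)\eps}n(z)$. These two bounds say that $e^{-k\eps}\le N/\delta_2\le1$. With Eq.~\eqref{eq:short},
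\[
\tilde e_1<\mu<\mu e^{\eps(f_--\mu)/\kappa}\le e_1\le\mu e^{\eps f_-/\kappa}<f_-\le f ,
\]
so $p=(e_1-\tilde e_1)/\tilde e_2$ lies in $(0,1)$.

\emph{Utilization.} Since $m=kP$, Eqs.~\eqref{eq:identity} and \eqref{eq:kernel} give $X'\ge0$. Lemma~\ref{lem:inverse}, applied to $-Y$ with $E=0$, gives $Y\ge-B$. The result follows from Eq.~\eqref{eq:GY}.
\end{proof}

Under this scheme $v_1=u_f>v_2$, so $\omega>0$. If drivers minimize their costs and the VOT has a known continuous distribution function $F$, the share $p$ is induced by the toll $u=\omega F^{-1}(1-p)$, as in \cite{Gardner}.

\section{Equilibrium state and instability of the closed-loop system with I-controllers}\label{sec:stability}

In this section $\tilde e_1$ and $\tilde e_2$ are constant and $f_-=f_+=f$. Then $U=1$, so Theorem~\ref{thm:upper} imposes no loss. The pricing scheme of \cite{MJ} is
\begin{equation}\label{eq:I}
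u=a\omega+b,\qquad \dot a=K_1\lambda-K_2\xi,\qquad \dot b=K_3\lambda-K_4\xi ,
\end{equation}
with gains $K_1,\dots,K_4>0$. For $\omega>0$, we allow either of the two explicit lane choice models of that paper,
\begin{equation}\label{eq:choice}
p=1-F(u/\omega)\qquad\text{or}\qquad p=\frac1{1+e^{\alpha_*(u-\pi^*\omega)}} .
\end{equation}
Here $F$ is the continuous distribution function of a nonnegative VOT, and $\alpha_*,\pi^*>0$ are the logit parameters. We complete both models by setting $p=0$ when $\omega\le0$, that is, when the HOT lanes save no time.

\subsection{Equilibrium under constant demand}

Suppose that the GP lanes are on the plateau on $[z-\eps,z]$, and regard $h$ and $e_1$ as functions of the cumulative distance. Eq.~\eqref{eq:n} gives $(\ln n)'=(f-h)/\kappa-1/D$, and Eq.~\eqref{eq:merge} gives $h(z)=e^{-\eps/D}e_1(z-\eps)\,n(z-\eps)/n(z)$. Therefore
\begin{equation}\label{eq:h}
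h(z)=e_1(z-\eps)\exp\Big(-\frac1\kappa\int_{z-\eps}^z(f-h)\Big).
\end{equation}

The optimal state is still an equilibrium. Start on the plateau with $\lambda=0$ and $m(z)=k\delta_2(0)e^{(r-k)z}$ on $[0,\eps)$. By Eq.~\eqref{eq:h}, $h\equiv\mu$ is maintained by $e_1=\mu e^{\eps(f-\mu)/\kappa}$. By Eq.~\eqref{eq:short}, this corresponds to a constant share $p_\eps\in(0,1)$. It is induced by $(a,b)=(F^{-1}(1-p_\eps),0)$ in the first choice model, and by $(a,b)=(\pi^*,\alpha_*^{-1}\ln(1/p_\eps-1))$ in the second. With $\lambda=\xi=0$, these coefficients stay constant.

\subsection{Instability of the equilibrium state}

\begin{theorem}\label{thm:cycle}
Let $\eps>0$ satisfy Eq.~\eqref{eq:short}, and suppose that $c<C_0$ and $\tilde e_1<\mu_c:=cL_1/D$. Take any positive gains, any run of the closed loop with $\lambda(t)\to0$ and $\xi(t)\to0$, and any $\eta>0$. Add $\eta$ vehicles to the HOT lanes at a time $T_0$, and leave the other state variables unchanged. If $T_0$ is large enough, there are a constant $B$ and times $T_1<T_2<\cdots$ tending to infinity, with $T_{j+1}\ge T_j^2/B$, such that the disturbed run has the following properties.
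\begin{itemize}
\item[(i)] $\delta_1(T_j)\ge T_j/B$. In particular, $v_1(T_j)\to0$.
\item[(ii)] $p(t)\to0$ as $t\to\infty$ outside the intervals $[T_j/B,\,BT_j]$.
\item[(iii)] $\liminf_{T\to\infty}G_1(T)/T\le\tilde e_1$.
\end{itemize}
\end{theorem}

By (iii), there are arbitrarily long horizons over which the HOT lanes serve, to leading order, no more trips than the HOVs alone demand. This loss does not vanish as $\eps\to0$.

In the rest of this section, constants may depend on the gains, the undisturbed run and $\eta$, but not on $T_0$. Let $s^+$ be the merging time of a vehicle that enters at time $s$, so that $z(s^+)=z(s)+\eps$. The next two lemmas concern the disturbed run under the assumptions of the theorem, and are proved in the Appendix.

\begin{lemma}\label{lem:apriori}
If $T_0$ is large enough, the GP lanes satisfy $\rho_2>\rho_p$ from $T_0$ on, and for all $s\ge T_0$,
\[
e^{-\eps f/\kappa}e_1(s)\le h(s^+)\le e_1(s),\qquad
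\frac{\delta_2(s)}B\le s^+-s\le Bs,\qquad
\frac{ds^+}{ds}\ge e^{-\eps/D}.
\]
\end{lemma}

The second lemma shows that each breakdown causes another. A queue of order $T$ that lasts for a time of order $T$ adds order $T^2$ to the integral $I(t)=\int_0^t\lambda$. This is a form of integrator windup \cite{Astrom}, and it shuts out the SOVs for a time of order at least $T^2$. When the toll finally falls, nearly all SOVs choose the HOT lanes, and the controller does not see them until they have covered the access distance.

\begin{lemma}\label{lem:cycle}
There are constants $\chi_0,\lambda_0,B_0>0$ with the following property. For each $\chi\in(0,\chi_0]$ there is a constant $B_1$ such that, if $T_0$ is large enough, $T\ge T_0$ and $\delta_1(T)\ge\chi T$, then there are finite times $S\ge T^2/B_1$ and $T'\in[S,B_0S]$ with
\[
I(t)\ge\lambda_0(S-t)\quad\text{on }[B_1T,S],\qquad \delta_1(T')\ge\chi_0T' .
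\]
\end{lemma}

We also need to relate $p$ to $I$. Since $\xi=-L_1\dot\lambda$, integrating Eq.~\eqref{eq:I} gives, for $t\ge T_0$,
\[
a=a_0+K_1I+K_2L_1\lambda,\qquad b=b_0+K_3I+K_4L_1\lambda ,
\]
where $a_0$ and $b_0$ do not depend on $T_0$. As $\lambda\ge-\rho_c$, both coefficients are large when $I$ is large. For $\omega>0$ we then have $u/\omega\ge a$ and $u-\pi^*\omega\ge b$. Conversely, if $\lambda\le0$, then $\omega>0$ by Lemma~\ref{lem:apriori}. If in addition $I$ is very negative, so are $a$ and $b$, and then $u<0$ and $u-\pi^*\omega\le b$. Hence, in both choice models and uniformly in the other variables,
\begin{equation}\label{eq:saturate}
p\to0\ \text{ as }I\to+\infty,\qquad p\to1\ \text{ as }I\to-\infty\text{ with }\lambda\le0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Since $c<C_0$, there is $\nu>0$ such that $g_1\le\mu-2\nu$ whenever $\delta_1\ge L_1\rho_c+\eta/2$. In the undisturbed run, $\delta_1\to L_1\rho_c$ and $h=g_1-\xi\to\mu$. Take $T_0$ so large that this run has $\delta_1>L_1\rho_c-\eta/2$ and $h\ge\mu-\nu$ from $T_0$ on.

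By the commitment property, the disturbance does not affect $\delta_2$ or $h$ before $T_1:=T_0^+$. Hence the disturbed run has $\dot\delta_1\ge\nu$ on $(T_0,T_1)$. By Eq.~\eqref{eq:growth} and Lemma~\ref{lem:apriori}, $T_0/B\le T_1-T_0\le BT_0$. Thus $\delta_1(T_1)\ge\chi T_1$ for some $\chi\in(0,\chi_0]$ independent of $T_0$.

Now apply Lemma~\ref{lem:cycle} repeatedly, and let $S_j$ and $T_{j+1}$ be the times that it gives for $T=T_j$. Then $T_{j+1}\ge T_j^2/B_1\ge2T_j$ if $T_0$ is large, and (i) holds. On $[B_1T_j,S_j/2]$ we have $I\ge\lambda_0S_j/2\to\infty$, and $S_j/2\ge T_{j+1}/(2B_0)$. So (ii) follows from Eq.~\eqref{eq:saturate}. Finally, $T_j/S_j\to0$, so $\int_0^{S_j/2}p=o(S_j)$. Since
\[
G_1(T)\le\delta_1(0)+\delta_2(0)+\eta+\tilde e_1T+\tilde e_2\int_0^Tp ,
\]
taking $T=S_j/2$ gives (iii).
\end{proof}

The first breakdown in this proof would occur under any scheme that converges to the optimal state. The later ones are caused by Eq.~\eqref{eq:I}, with no further disturbance.

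\section{Numerical examples}\label{sec:num}

We evaluate Eq.~\eqref{eq:U} with the supply parameters of \cite{MJ}: one lane of each type, $D=5$ km and $c=0.8C_0$. Then $k=0.25$ km$^{-1}$. We take $f_-=2.2\mu$, which is 10\% above the capacity of the corridor. Eq.~\eqref{eq:short} holds for $\eps\le1.43$ km. Table~\ref{tab:U} gives the results for two demand ranges.

\begin{table}[ht]
\caption{Largest long-run utilization $U$ that a safe scheme can guarantee.}\label{tab:U}
\centering
\begin{tabular}{lcccc}\hline
Demand range & $\eps\to0$ & $\eps=0.25$ km & $\eps=0.5$ km & $\eps=1$ km\\\hline
$[2.2\mu,\,2.6\mu]$ & 1 & 0.975 & 0.948 & 0.894\\
$[2.2\mu,\,3.2\mu]$ & 1 & 0.938 & 0.876 & 0.757\\\hline
\end{tabular}
\end{table}

With the wider range, an access distance of 500 m costs about one eighth of the HOT capacity. At 1 km, $U$ is below $c/C_0=0.8$. In that case, under the demand $f_+$, every safe scheme serves fewer trips in the long run than fully congested HOT lanes would.

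\section{Conclusions}\label{sec:concl}

We added a short access distance to the bathtub model of an overloaded HOT corridor. When demand is uncertain, the two operational objectives can then no longer be guaranteed together. Among distance-based schemes that rule out congestion, the best guaranteed long-run utilization is the constant $U$ of Eq.~\eqref{eq:U}, for the initial states of Theorem~\ref{thm:lower}. Neither a fixed forecast horizon nor a higher tolerated density changes this constant. When demand is constant, the optimal state remains an equilibrium of the I-controllers. Under the assumptions of Theorem~\ref{thm:cycle}, however, they never recover from a small, sufficiently late disturbance, whatever the gains.

The results have three limitations. First, like the stability analysis in \cite{MJ}, the theorems concern a permanent overload in which the GP density grows without bound. Over a peak of a few hours, the error term in Theorem~\ref{thm:upper} may matter. Proposition~\ref{prop:local} shows that the conflict between the objectives is present at ordinary congested densities, but does not quantify it. Second, the optimal scheme needs the lane choice model, which Eq.~\eqref{eq:I} does not. Third, Theorem~\ref{thm:cycle} concerns Eq.~\eqref{eq:I} as it stands, with the inflow measured at the HOT lanes and without anti-windup. Modified controllers may avoid the cycle, although any that are safe remain subject to Theorem~\ref{thm:upper}.

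The bound comes from the fact that drivers commit before they weave. It does not apply if the operator can meter vehicles, or offer them a new price, at the point where they merge. Such designs, and the egress distance at the end of a trip, are natural topics for further study.

\section*{Appendix: Proofs of Lemmas}

\subsection*{Proof of Lemma \ref{lem:inverse}}

\begin{proof}
Let $Y$ attain its maximum $Y^*$ over $[0,Z]$ at $z$. If $z\le2\eps$, then $Y^*\le M$. Otherwise, note that $X(z)\le X(\eps)+E\le2M+E$ and $X-R*X=Y-R*(R*Y)$. Since $R\ge0$,
\begin{align*}
(1-q^2)Y^*&\le(X-R*X)(z)\\
&=(1-q)X(z)+\int_0^\eps R(x)\big(X(z)-X(z-x)\big)\,dx\le2M+E .\qedhere
\end{align*}
\end{proof}

\subsection*{Proof of Lemma \ref{lem:apriori}}

\begin{proof}
Put $\delta^*=2L_2\rho_p$ and $z_0=z(T_0)$. In the undisturbed run, $h\to\mu<f$, and $\delta_2\to\infty$ by Eq.~\eqref{eq:growth}. So, for large $T_0$, we have $n>\delta^*$ and $h\le f$ on $[z_0-\eps,z_0]$. Let $z^*\le\infty$ be the first point after $z_0$ at which $n=\delta^*$ in the disturbed run.

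On $[z_0,z^*)$, let $J(z)=\int_{z_0}^z\max\{h-f,0\}$. Since $e_1\le f$, Eq.~\eqref{eq:h} gives $J'\le f(e^{J/\kappa}-1)$. As $J(z_0)=0$, Gronwall's inequality gives $J=0$. Thus, on $[z_0-\eps,z^*)$,
\begin{equation}\label{eq:logn}
0\le h\le f,\qquad -1/D\le(\ln n)'\le r .
\end{equation}

Suppose that $z^*<\infty$, and let $s^*$ be the time at which $z(s^*)=z^*-\eps$. Then $\delta_2(s^*)\le e^{\eps/D}\delta^*$, while $\delta_1(s)+\delta_2(s)\ge\alpha s$ for all $s$. Since $u_fs^*\ge z_0-\eps$, the time $s^*$ is large when $T_0$ is large. Hence $\rho_1>\rho_2$ near $s^*$, so $\omega\le0$ and $e_1=\tilde e_1$ there. By Eqs.~\eqref{eq:h} and \eqref{eq:logn}, $h\le\tilde e_1<\mu$ just before $z^*$. Then $n'>0$ just before $z^*$, which contradicts the definition of $z^*$. Therefore $z^*=\infty$.

The bounds on $h(s^+)$ now follow from Eqs.~\eqref{eq:h} and \eqref{eq:logn}. The other bounds follow from Eq.~\eqref{eq:logn}, the bound $\delta_2(s)\le Bs$, and the identities
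\[
s^+-s=\frac1\kappa\int_{z(s)}^{z(s)+\eps}n,\qquad \frac{ds^+}{ds}=\frac{\delta_2(s^+)}{\delta_2(s)} .\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:cycle}}

\begin{proof}
By $\tilde e_1<\mu_c$ and Eq.~\eqref{eq:short}, we can choose $\beta>0$ and $\mu'$ such that
\[
\tilde e_1+\beta\tilde e_2<\mu'<\mu_c,\qquad \mu'':=(f-\beta\tilde e_2)e^{-\eps f/\kappa}>\mu .
\]
Put $\lambda_0=\rho_c(1-\mu'/\mu)>0$. By Eq.~\eqref{eq:saturate}, there is $M>0$ such that $p\le\beta$ if $I\ge M$, and $p\ge1-\beta$ if $I\le-M$ and $\lambda\le0$. None of these constants depends on $\chi$.

\emph{The integral winds up.} Let $A=1+\chi/\mu$. Since $\dot\delta_1\ge-\mu$, we have $\int_T^{AT}\delta_1\ge\chi^2T^2/(2\mu)$. Hence
\[
I(t)=\frac1{L_1}\int_0^t\delta_1-\rho_ct\ge\frac{\chi^2T^2}{2\mu L_1}-\rho_ct\qquad(t\ge AT).
\]
For large $T$, this gives $I(AT)>M$. Let $S\le\infty$ be the first time after $AT$ at which $I=M$. The same inequality gives $S\ge T^2/B_1$ for a suitable $B_1$.

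\emph{The HOT lanes drain.} On $[AT,S)$ we have $p\le\beta$. By Lemma~\ref{lem:apriori}, $h\le\tilde e_1+\beta\tilde e_2$ on $[(AT)^+,S^+)$. Since $Q(\rho)\ge\min\{u_f\rho,c\}$, we have $g_1\ge\mu'$ whenever $\lambda\ge-\lambda_0$. On that interval, $\delta_1$ therefore decreases at least at a fixed rate whenever $\lambda\ge-\lambda_0$. Both $(AT)^+$ and $\delta_1((AT)^+)$ are at most a constant times $T$. After enlarging $B_1$, and for $T$ so large that $B_1T<S$, we obtain
\[
\lambda\le-\lambda_0\qquad\text{on }[B_1T,S^+).
\]
It follows that $S<\infty$ and that $I(t)\ge M+\lambda_0(S-t)$ on $[B_1T,S]$.

\emph{The HOT lanes break down again.} The constants in this step do not depend on $\chi$. We have $\delta_2(S)\ge\alpha S-L_1\rho_c$. So, by Lemma~\ref{lem:apriori}, the interval $[S+2M/\lambda_0,\,S^+)$ has length at least $S/B$ when $S$ is large. On this interval $I\le-M$ and $\lambda<0$, and hence $e_1\ge f-\beta\tilde e_2$. By Lemma~\ref{lem:apriori} again, the vehicles that enter during it merge at a rate $h\ge\mu''$, over an interval of length at least $e^{-\eps/D}S/B$ that ends at $T':=(S^+)^+\le B_0S$. Since $g_1\le\mu$,
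\[
\delta_1(T')\ge(\mu''-\mu)\,e^{-\eps/D}\,\frac SB\ge\chi_0T',\qquad
\chi_0:=\frac{(\mu''-\mu)e^{-\eps/D}}{BB_0}.\qedhere
\]
\end{proof}

\end{document}
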